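# Equivalence of regression curves when the $L^q$-distance is chosen after seeing the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for the equivalence of two regression curves control the Type I error for one distance, which has to be fixed in advance. We ask what it costs to choose the distance afterwards among all $L^q$-distances, $1\le q\le\infty$. For linear models with normal errors and known variances we construct upper confidence bounds that hold simultaneously in $q$, for every non-singular design and every sample size $n$. Suppose that the covariate region is fixed and convex, and that a condition number of the design and a Lipschitz constant of the model grow at most polynomially in $n$. Then it suffices to replace the normal quantile in the usual bound by $2\sqrt{\log\log n}+o(1)$ and to multiply the bound by $1+O(n^{-2}\log n)$, whatever the number of parameters. In the worst case over such models, no procedure can lower this critical value by a positive constant. For another scale of distances joining the $L^1$-distance to the maximal deviation, the worst-case critical value is at least of order $\sqrt{\log n}$. For non-linear models we give an asymptotic version on a fixed range of exponents.

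## 1 Introduction

Two dose response curves are called equivalent if their distance is smaller than a given threshold. Demonstrating equivalence supports, for example, the transfer of results from one patient population to another. The conclusion depends on the distance. The maximal deviation reacts to a discrepancy at a single dose, whereas an integral distance tolerates one that is confined to a short range of doses.

Liu et al. (2009), Gsteiger et al. (2011) and Bretz et al. (2018) treat the maximal deviation by means of confidence bands. Dette et al. (2018) develop asymptotic and bootstrap tests for the maximal deviation and the $L^2$-distance, and Bastian et al. (2024) add the $L^1$-distance. Each of these guarantees refers to a single distance. In their case study, however, Dette et al. (2018) examine the same trial with both of their distances, as many analysts would. This raises the question whether the whole profile of $L^q$-distances can be reported, so that the exponent and the threshold may be selected afterwards.

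Thresholds that depend on the data are studied by Koobs and Koning (2026). Several norms have been combined for testing a point null hypothesis [see Xu et al. (2016) and Kock and Preinerstorfer (2023)], where only one null distribution has to be controlled. We know of no corresponding result for equivalence hypotheses. General tools give a critical value of order $\sqrt p$ for $p$ parameters (Scheffé's method), or of order $\sqrt{\log n}$ (a Bonferroni correction over polynomially many exponents).

We show that an iterated logarithm suffices in normal linear models whose condition number and Lipschitz constant are polynomially bounded, and we determine the worst-case critical value up to an additive term $o(1)$. The inequality of Hotelling (1939), Davies (1977) and Naiman (1986) reduces the problem to the length of a curve on a sphere. Here that curve depends on the unknown difference of the regression functions, and our main step is a bound for its length that holds for every difference. We write the length as an expected number of zeros [see Edelman and Kostlan (1995)] and count these zeros by Jensen's formula, as Littlewood and Offord (1939) did for random polynomials. The matching lower bound uses the classical construction of functions biorthogonal to real exponentials [see Schwartz (1943) and Fattorini and Russell (1971)].

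Section 2 formulates the problem. Section 3 contains the simultaneous bounds and Section 4 the lower bounds. Examples are given in Section 5, and non-linear models are considered in Section 6. The theorems are proved in Section 7.

## 2 Equivalence with respect to a family of distances

Following Dette et al. (2018), we observe in the groups $\ell=1,2$
$$
Y_{\ell,i,j}=m_\ell(x_{\ell,i},\beta_\ell)+\eta_{\ell,i,j},\qquad j=1,\dots,n_{\ell,i},\quad i=1,\dots,k_\ell, \tag{2.1}
$$
with dose levels in a compact set $\mathcal X\subset\mathbb R^d$ and total sample size $n$. Unless stated otherwise, the following assumption is in force.

**Assumption 2.1.** The two models, which may differ, are linear in their parameters and continuous in $x$. Both information matrices are non-singular. The errors are independent and $\mathcal N(0,\sigma_\ell^2)$-distributed, with known $\sigma_\ell^2>0$.

Let $\mu$ be a probability measure with support $\mathcal X$, let $\|\cdot\|_q$ be the norm of $L^q(\mu)$, and put $\Delta=m_1-m_2$. We consider all hypotheses
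$$
H_0^{q,\varepsilon}:\|\Delta\|_q\ge\varepsilon\quad\text{versus}\quad H_1^{q,\varepsilon}:\|\Delta\|_q<\varepsilon,\qquad q\in[1,\infty],\ \varepsilon>0. \tag{2.2}
$$
For uniform $\mu$, the distances of Dette et al. (2018) are $d_\infty=\|\Delta\|_\infty$ and $d_2=\operatorname{vol}(\mathcal X)\|\Delta\|_2^2$.

Fix $\alpha\in(0,1/2)$. Statistics $B_q$ are called *simultaneous bounds* on a set $I$ if
$$
\mathbb P\big(\|\Delta\|_q\le B_q\text{ for all }q\in I\big)\ge1-\alpha
$$
for all parameter values. If $H_0^{q,\varepsilon}$ is rejected when $B_q<\varepsilon$, a false claim of equivalence has probability at most $\alpha$, however $q\in I$ and $\varepsilon$ are selected.

Let $V$ be the linear space of all differences $m_1-m_2$, and $p=\dim V$. Let $\hat\Delta$ be the least squares estimator of $\Delta$, and $G=\hat\Delta-\Delta$. We give $V$ the inner product $\langle\cdot,\cdot\rangle_V$ for which $G$ is a standard normal vector, and define
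$$
U_q(c)=\max\{\|g\|_q:\ g\in V,\ \|g-\hat\Delta\|_V\le c\}. \tag{2.3}
$$
If $\tau(x)$ is the standard deviation of $G(x)$, then $U_\infty(c)=\max_x\{|\hat\Delta(x)|+c\,\tau(x)\}$. With the normal $(1-\alpha)$-quantile for $c$, this gives the confidence band test. For $q=2$ and $\Delta\ne0$, the same choice agrees to first order with the asymptotic $L^2$-test of Dette et al. (2018). We measure the cost of choosing $q$ by the necessary increase in $c$.

For $\Delta\neq0$ and $1<q<\infty$, the derivative of the norm at $\Delta$ is
$$
L_q(g)=\|\Delta\|_q^{1-q}\int\operatorname{sgn}(\Delta)\,|\Delta|^{q-1}g\,d\mu. \tag{2.4}
$$
It satisfies $L_q(\Delta)=\|\Delta\|_q$ and, by Hölder's inequality, $L_q(g)\le\|g\|_q$. Write $L_q=\tau_q\langle u_q,\cdot\rangle_V$ on $V$, where $\tau_q>0$ and $\|u_q\|_V=1$. Then $Z_q=-\langle u_q,G\rangle_V$ is standard normal, and
$$
U_q(c)\ge L_q(\hat\Delta+cu_q)=\|\Delta\|_q+\tau_q(c-Z_q). \tag{2.5}
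$$
It is therefore enough to control $\max_qZ_q$ for every $\Delta$.

## 3 Comparing curves by all $L^q$-distances

Fix $Q\ge2$ and put $Q'=Q/(Q-1)$ and $\tau_{\max}=\max_x\tau(x)$. For $g\in V\setminus\{0\}$ define
$$
\kappa(g)=\frac{\tau_{\max}\|g\|_V}{\|g\|_1},\qquad \nu(g)=\Big(\frac{\|g\|_Q}{\|g\|_\infty}\Big)^Q,
$$
and let $\kappa=\sup_g\kappa(g)$ and $\nu=\inf_g\nu(g)$. Since $\tau_{\max}=\max\{\|g\|_\infty:\|g\|_V=1\}$, the number $\kappa\ge1$ is a condition number. It does not change when the design is replicated.

Both constants are easily bounded. Suppose that $\mathcal X$ is a convex body, that $\mu$ is uniform, and that for some $M\ge1$
$$
|g(x)-g(y)|\le M\|g\|_\infty\frac{|x-y|}{\operatorname{diam}\mathcal X},\qquad g\in V. \tag{3.1}
$$
Shrink $\mathcal X$ towards a maximum point of $|g|$ by the factor $1/(M(Q+1))$. On the resulting set $|g|\ge\|g\|_\infty Q/(Q+1)$, and hence
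$$
\log(1/\nu)\le1+d\log\big(M(Q+1)\big). \tag{3.2}
$$
The same argument gives $\|g\|_\infty\le e(2M)^d\|g\|_1$. Suppose also that both groups use the same model and the same design $\xi$. Then $\|g\|_V^2$ is proportional to $\int g^2d\xi$. This integral lies between $(\mathrm{eff}/p)\|g\|_\infty^2$ and $\|g\|_\infty^2$, where $\mathrm{eff}$ is the $G$-efficiency of $\xi$. It follows that $\kappa\le e(2M)^d\sqrt{p/\mathrm{eff}}$.

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\Delta\ne0$, and put*
$$
\Lambda(\Delta)=\log(eQ)\,\log\big(2\kappa(\Delta)\big)+\log\big(1/\nu(\Delta)\big).
$$
*The curve $q\mapsto u_q$, $Q'\le q\le Q$, has length at most $\pi\Lambda(\Delta)$. For every $c\ge0$,*
$$
\mathbb P\Big(\max_{Q'\le q\le Q}Z_q>c\Big)\le\frac{1+\Lambda(\Delta)}2\,e^{-c^2/2}. \tag{3.3}
$$

Bounding the derivative of $u_q$ directly gives a length proportional to $\kappa$. The theorem replaces $\kappa$ by its logarithm, and leads to the following procedure.

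**Algorithm 3.2** (equivalence test with free choice of the distance).

1. Before seeing the data, fix $Q$ and calculate
$$
\Lambda=\log(eQ)\log(2\kappa)+\log\frac1\nu,\qquad c_\alpha=\sqrt{2\log\frac{1+\Lambda}{2\alpha}},\qquad\gamma=\nu^{-1/Q}. \tag{3.4}
$$
An upper bound may be used for $\kappa$ and a positive lower bound for $\nu$.
2. Put $B_q=U_q(c_\alpha)$ for $q\in[Q',Q]$, and $B_q=\gamma\,U_q(c_\alpha)$ for all other $q\in[1,\infty]$.
3. Choose $q$ and $\varepsilon$ in any way, and reject $H_0^{q,\varepsilon}$ if $B_q<\varepsilon$.

**Theorem 3.3.** *Under Assumption 2.1, the statistics of Algorithm 3.2 are simultaneous bounds on $[1,\infty]$, for every sample size.*

Inserting (3.2) into (3.4) gives the statement announced in the abstract.

**Corollary 3.4.** *Let $\mu$ be uniform on a fixed convex body. Consider a sequence of models and designs satisfying Assumption 2.1 and (3.1), with $\kappa$ and $M$ bounded by a fixed power of $n$. For $Q=n^2$,*
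$$
c_\alpha\le2\sqrt{\log\log n}+o(1),\qquad\gamma=1+O(n^{-2}\log n).
$$

**Remark 3.5.**

(a) Suppose that the groups have a common unknown variance, estimated from the residuals with $f$ degrees of freedom, and use this estimate in (2.3). The estimate is independent of $G$. Conditioning on it in (3.3) shows that Theorem 3.3 holds for any $c>0$ with $\frac12(1+\Lambda)(1+c^2/f)^{-f/2}\le\alpha$.

(b) Normality can be replaced by the condition $\mathbb Ee^{t\eta_{\ell,i,j}}\le e^{\sigma_\ell^2t^2/2}$ for all $t$, with $\|\cdot\|_V$ calculated from these $\sigma_\ell$. Then $\mathbb Ee^{\langle g,G\rangle_V}\le e^{\|g\|_V^2/2}$. Parametrize the curve $u$ by arc length, so that $u'$ is a unit vector orthogonal to $u$. Since $y_+\le e^{y-1}$, we have $\mathbb E(Z')_+e^{cZ}\le e^{(c^2-1)/2}$. The inequality $\max e^{cZ}\le e^{cZ_{Q'}}+c\int(Z')_+e^{cZ}$, the length bound and Markov's inequality now give
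$$
\mathbb P\Big(\max_{Q'\le q\le Q}Z_q>c\Big)\le(1+2c\Lambda)e^{-c^2/2}.
$$
The resulting critical value still satisfies the bound of Corollary 3.4.

## 4 Lower bounds

In this section $\mathcal X=[-1,1]$ and $\mu$ is uniform. If $\kappa\le K$ and $M\le KQ$ with $Q\ge6$, then (3.2) and (3.4) give $c_\alpha\le c^*+o(1)$ as $K\to\infty$, where
$$
c^*=\sqrt{2\log\log K+2\log\log Q}.
$$
The next result shows that both iterated logarithms are needed, with these coefficients. It applies to all procedures, whether or not they have the form (2.3).

**Theorem 4.1.** *Let $\delta\in(0,1/2)$, let $K\ge K_0(\alpha,\delta)$ be sufficiently large, and let $6\le Q\le\exp(K^{1/10})$. There exist a linear model, used in both groups, and at most $\log K\log Q$ dose levels with the following properties. Suppose that each group has $r\ge(\sigma_1^2+\sigma_2^2)Q^2K^4$ patients at each dose level, with errors as in Assumption 2.1. Then:*

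1. *$\kappa\le K$, and (3.1) holds with $M=KQ$.*
2. *For any simultaneous bounds $B_q$ on $[2,Q]$ there are an exponent $q\in[2,Q]$ and parameter values with $\|\Delta\|_\infty\le2$ such that*
$$
\mathbb P\big(B_q>U_q(c^*-\delta)\big)\ge1-\alpha-\delta.
$$

For $K=Q=n^{1/7}$ and large $n$, this design requires fewer than $n$ patients, and $c^*=2\sqrt{\log\log n}+o(1)$. The critical value in Corollary 3.4 is therefore optimal in the worst case up to $o(1)$.

One might suspect that the cost is small merely because the norms form a monotone family with one parameter. To see that this is not so, consider the average deviation over the worst fraction $t$ of the doses,
$$
T_t(g)=\sup_{\mu(E)=t}\frac1t\int_E|g|\,d\mu,\qquad0<t\le1.
$$
These norms also increase from $\|g\|_1$ to $\|g\|_\infty$, as $t$ decreases. Define $U^T_t(c)$ and simultaneous bounds as before, with $T_t$ in place of $\|\cdot\|_q$.

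**Theorem 4.2.** *Let $\delta\in(0,1/2)$ and let $K\ge K_0(\alpha,\delta)$ be sufficiently large. There exist a linear model, used in both groups, and at most $K^{1/7}+1$ dose levels with the following properties. Suppose that each group has $r\ge(\sigma_1^2+\sigma_2^2)K^4$ patients at each dose level, with errors as in Assumption 2.1. Then $\kappa\le K$, and (3.1) holds with $M=K$. Moreover, for any simultaneous bounds $B_t$ for $T_t(\Delta)$, $t\in[1/4,3/8]$, there are $t$ in this interval and parameter values with $\|\Delta\|_\infty\le2$ such that*
$$
\mathbb P\Big(B_t>U^T_t\big(\tfrac12\sqrt{\log K}\big)\Big)\ge1-\alpha-\delta.
$$

With $K=n^{1/5}$, the critical value for this family must be at least of order $\sqrt{\log n}$.

## 5 Finite sample values and examples

**Example 5.1** (polynomial regression). Let both groups use polynomials of degree $p-1$ on an interval, with the $D$-optimal design and uniform $\mu$. Markov's inequality for polynomials gives $M=2(p-1)^2$. Expansion in Legendre polynomials gives $\|g\|_\infty\le p\|g\|_2$, and hence $\|g\|_2\le p\|g\|_1$. The design has $G$-efficiency one [see Kiefer and Wolfowitz (1960)], so $\kappa\le p^{5/2}$. Table 1 evaluates (3.4) with these bounds and (3.2).

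| $p$ | 10 | 30 | 100 |
|---|---|---|---|
| $c_\alpha$, rounded up | 3.67 | 3.75 | 3.82 |
| Scheffé's critical value | 4.28 | 6.62 | 11.15 |

*Table 1: Critical values for $\alpha=0.05$ and $Q=10^4$. In all three cases $\gamma<1.0021$.*

For very few parameters Scheffé's value is the smaller one. The simulated critical value of Section 6 is then an asymptotically exact alternative on $[Q',Q]$.

**Example 5.2** (the order is attained by polynomials). The models of Theorem 4.1 are specially constructed, but for the bounds (2.3) an iterated logarithm is already needed in polynomial regression. Let $\mu$ be uniform on $[0,1]$, and suppose that the common design integrates polynomials of degree $2p-2$ exactly. Then $\|\cdot\|_V$ is proportional to $\|\cdot\|_2$ and $\kappa\le p^2$. For $Q=p^3$ we obtain $c_\alpha\le2\sqrt{\log\log p}+o(1)$.

Now take $\Delta(x)=\lambda x$ with $\lambda>0$. For integers $1\le s<t\le p-1$, the vector $u_{s+1}$ is proportional to $x^s$, and
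$$
\operatorname{corr}(Z_{s+1},Z_{t+1})=\frac{\sqrt{(2s+1)(2t+1)}}{s+t+1}\le3\sqrt{s/t}.
$$
Let $s$ run through the powers of $\lceil\log p\rceil$. This gives $(1+o(1))\log p/\log\log p$ variables whose correlations tend to zero uniformly. By the inequality of Slepian (1962), their maximum is at least $(1-o_{\mathbb P}(1))\sqrt{2\log\log p}$. As $\lambda\to\infty$, the difference of the two sides of (2.5) tends to zero. Hence $U_q(c)$ can be simultaneous bounds on $[Q',Q]$ only if $c\ge(1-o(1))\sqrt{2\log\log p}$.

**Example 5.3** (no model for the dose levels). Let $\mu$ be uniform on $k$ points, let $V=\mathbb R^k$, and let the design be balanced. Put $a=|\Delta|/\|\Delta\|_\infty$ and $t(q)=\sum_ia_i^{2(q-1)}\in[1,k]$. For $q<\tilde q$, the correlation of $Z_q$ and $Z_{\tilde q}$ is at least $\sqrt{t(\tilde q)/t(q)}$.

By Slepian's inequality we may therefore take for $c$ the $(1-\alpha)$-quantile of $\sup_{1\le t\le k}\mathbb W(t)/\sqrt t$, where $\mathbb W$ is a Brownian motion. This covers $1<q<\infty$, and the endpoints by continuity, without the factor $\gamma$. The quantile equals $\sqrt{2\log\log k}+o(1)$ [see Darling and Erdős (1956)]. In this model a single iterated logarithm suffices.

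## 6 Non-linear models

We now drop Assumption 2.1. Write $b=(b_1,b_2)$ and $\Delta(x,b)=m_1(x,b_1)-m_2(x,b_2)$, and let $\nabla$ denote the gradient in $b$.

**Assumption 6.1.**

1. The true value $\beta$ is an interior point of the parameter space and $\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal D}\mathcal N(0,\Omega)$. The matrix $\Omega$ is positive definite and has a consistent, positive definite estimator $\hat\Omega$.
2. The functions $\Delta(x,b)$ and $\nabla\Delta(x,b)$ are continuous in $(x,b)$.
3. For every $b$, the function $\Delta(\cdot,b)$ is a linear combination of the components of $\nabla\Delta(\cdot,b)$.

The first two conditions describe the asymptotic framework of Dette et al. (2018). The third holds for the Emax, exponential and polynomial models used there, because each is a linear function of a subvector of its parameters.

Let $U_q(c)$ be the supremum of $\|\Delta(\cdot,b)\|_q$ over all parameters with $n(b-\hat\beta)^T\hat\Omega^{-1}(b-\hat\beta)\le c^2$. Consider the linearized problem with difference $\hat\Delta=\Delta(\cdot,\hat\beta)$ and error $G=\nabla\Delta(\cdot,\hat\beta)^T\hat\Omega^{1/2}\zeta$, where $\zeta$ is standard normal and $V$ is spanned by the components of the gradient. Let $\hat c$ be the $(1-\alpha)$-quantile of $\max_{Q'\le q\le Q}Z_q$ in this problem. It can be obtained by simulation.

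**Theorem 6.2.** *Let Assumption 6.1 hold, let $\Delta(\cdot,\beta)\ne0$, and fix $Q\ge2$. Then*
$$
\mathbb P\big(\|\Delta(\cdot,\beta)\|_q\le U_q(\hat c)\text{ for all }q\in[Q',Q]\big)\to1-\alpha.
$$
*For every data set with $\hat\Delta\ne0$ we have $\hat c^{\,2}\le2\log\{(1+\Lambda(\hat\Delta))/(2\alpha)\}$, where $\Lambda(\hat\Delta)$ is calculated in the linearized problem.*

The first statement is a routine use of the delta method. The second shows that the bound of Section 3 also limits the simulated critical value.

## 7 Appendix: Technical details

### Proof of Theorem 3.1

Put $a=|\Delta|/\|\Delta\|_\infty$ and $A(s)=\int a^sd\mu$ for $s>0$. The function $A$ is positive, non-increasing and at most one. For complex $s$ with $\operatorname{Re}s>0$ define
$$
F(s)=\int_{\{a>0\}}\operatorname{sgn}(\Delta)\,a^s\,G\,d\mu.
$$
This function is analytic, and $Z_q$ is a negative multiple of $F(q-1)$. Since $\mathbb E|G(x)|\le\tau_{\max}$,
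$$
\mathbb E|F(s)|\le\tau_{\max}A(\operatorname{Re}s). \tag{7.1}
$$
For real $s$, the variable $F(s)$ is a linear functional of $G$, and its standard deviation is the norm of this functional on $V$. We evaluate the functional at $\Delta$ and apply Chebyshev's integral inequality to the similarly ordered functions $a^s$ and $|\Delta|$. This gives
$$
\operatorname{sd}F(s)\ge\frac{\int a^s|\Delta|\,d\mu}{\|\Delta\|_V}\ge\frac{A(s)\|\Delta\|_1}{\|\Delta\|_V}=\frac{\tau_{\max}A(s)}{\kappa(\Delta)}. \tag{7.2}
$$

*Step 1: the number of zeros.* The function $f(z)=F(e^z)$ is analytic for $|\operatorname{Im}z|<\pi/2$. The range $q\in[Q',Q]$ corresponds to $z\in[-b,b]$ with $b=\log(Q-1)$. Let $\mathcal N$ be the number of zeros of $f$ in this interval.

We first note that $\operatorname{Re}e^w\ge e^{-1}$ if $|w|=1$. Indeed, with $y=|\operatorname{Im}w|$ we have $\log\operatorname{Re}e^w\ge-\sqrt{1-y^2}+\log\cos y$. The right-hand side equals $-1$ at $y=0$. Its derivative $y/\sqrt{1-y^2}-\tan y$ is non-negative because $y\ge\sin y$.

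For fixed real $x$ we have $f(x)\ne0$ almost surely. Jensen's formula states that
$$
\sum_{f(z)=0,\ |z-x|<1}\log\frac1{|z-x|}=\frac1{2\pi}\int_0^{2\pi}\log|f(x+e^{i\varphi})|\,d\varphi-\log|f(x)|. \tag{7.3}
$$
By (7.1) and the concavity of the logarithm, the first term on the right has expectation at most $\log(\tau_{\max}A(e^{x-1}))$. A standard normal variable $\zeta$ satisfies $\mathbb E\log|\zeta|=-0.635\ldots>-\log2$. By (7.2), the expectation of (7.3) is therefore at most
$$
\log(2\kappa(\Delta))+\log A(e^{x-1})-\log A(e^x).
$$
We integrate over $x\in[-b-1,b+1]$. All terms on the left of (7.3) are non-negative, and each zero in $[-b,b]$ contributes $\int_{-1}^1\log(1/|y|)\,dy=2$. The terms containing $A$ cancel except at the ends of the interval, so that
$$
2\,\mathbb E\mathcal N\le2(b+1)\log(2\kappa(\Delta))+\int_{-b-2}^{-b-1}\log A(e^x)\,dx-\int_b^{b+1}\log A(e^x)\,dx.
$$
The first integral is not positive. For $t\ge1$, Jensen's inequality gives $A(t(Q-1))\ge A(Q-1)^t\ge\nu(\Delta)^t$. Hence the last term is at most $(e-1)\log(1/\nu(\Delta))$. It follows that
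$$
\mathbb E\mathcal N\le\Lambda(\Delta). \tag{7.4}
$$

*Step 2: length and tail probability.* Take a partition $Q'=q_0\le\dots\le q_m=Q$, and let $\varphi_i\in[0,\pi]$ be the angle between $u_{q_{i-1}}$ and $u_{q_i}$. By rotation invariance, $Z_{q_{i-1}}$ and $Z_{q_i}$ have opposite signs with probability $\varphi_i/\pi$. Each such sign change produces a zero. Thus $\sum_i\varphi_i\le\pi\Lambda(\Delta)$ by (7.4), which proves the length bound.

Next represent the pair $(Z_{q_{i-1}},Z_{q_i})$ by a standard normal vector in the plane, and condition on its radius. The events $\{Z_{q_{i-1}}>c\}$ and $\{Z_{q_i}>c\}$ are then arcs that differ by a rotation through $\varphi_i$. Both are empty unless the radius exceeds $c$, which has probability $e^{-c^2/2}$. Hence
$$
\mathbb P(Z_{q_{i-1}}\le c<Z_{q_i})\le\frac{\varphi_i}{2\pi}e^{-c^2/2}.
$$
Summing over $i$ and adding $\mathbb P(Z_{q_0}>c)\le\frac12e^{-c^2/2}$ gives (3.3) for the maximum over the partition. Since $Z_q$ is continuous in $q$, refining the partition completes the proof. $\Box$

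### Proof of Theorem 3.3

The case $\Delta=0$ is trivial. Otherwise (2.5) and (3.3) show that, with probability at least $1-\alpha$, we have $\|\Delta\|_q\le U_q(c_\alpha)$ for all $q\in[Q',Q]$. We work on this event.

Every $g\in V$ satisfies $\|g\|_\infty\le\gamma\|g\|_Q$. Hence for $q>Q$
$$
\|\Delta\|_q\le\gamma\|\Delta\|_Q\le\gamma U_Q(c_\alpha)\le\gamma U_q(c_\alpha).
$$
Moreover $\|g\|_1\ge\nu\|g\|_\infty$, and therefore $\|g\|_{Q'}\le\|g\|_1^{1-1/Q}\|g\|_\infty^{1/Q}\le\gamma\|g\|_1$. For $q<Q'$ this gives
$$
\|\Delta\|_q\le\|\Delta\|_{Q'}\le U_{Q'}(c_\alpha)\le\gamma U_q(c_\alpha).\qquad\Box
$$

### A construction for the lower bounds

Divide $[-1,0]$ into $N$ equal intervals with midpoints $x_1,\dots,x_N$, and put $x_0=1$. Let $h_1,\dots,h_N$ be Lipschitz functions on $[0,1]$ that vanish at both endpoints. They will be specified later.

Define $f_0(x)=\max(x,0)$. For $j\ge1$, let $f_j$ be the tent function of height one on the $j$th interval, $h_j$ on $[0,1]$, and zero elsewhere. Then $f_j(x_i)=\delta_{ij}$. Let $W\ge8$ bound the supremum norms of the $f_j$, and let $W'$ bound their Lipschitz constants.

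Both groups use the model $V=\operatorname{span}(f_0,\dots,f_N)$, with $r$ patients at each $x_i$. If $\Delta=\sum\theta_jf_j$, then $\hat\Delta=\sum\hat\theta_jf_j$ with independent $\hat\theta_j\sim\mathcal N(\theta_j,v^2)$, where $v^2=(\sigma_1^2+\sigma_2^2)/r$. Thus $\|\sum\theta_jf_j\|_V=|\theta|_2/v$.

For $g=\sum\theta_jf_j$, integration over $[-1,0]$ gives $\sum_{j\ge1}|\theta_j|\le4N\|g\|_1$. Since $\|f_0\|_1=1/4$, the triangle inequality then gives $|\theta_0|\le4(1+4NW)\|g\|_1$. Hence $|\theta|_1\le17NW\|g\|_1$. Consequently
$$
\kappa\le17N\sqrt{N+1}\,W^2,\qquad\text{and (3.1) holds with }M=34NWW'. \tag{7.5}
$$

**Lemma 7.1.** *Let $\delta\in(0,1/2)$ and let $N\ge N_0(\alpha,\delta)$ be sufficiently large. Let $d_1,\dots,d_N$ be norms on $V$, and put $L^{(j)}(\sum\theta_if_i)=\rho_j(\theta_0+N\theta_j)$ with constants $\rho_j\ge1/4$. Suppose that $L^{(j)}\le d_j$ on $V$, and that for some $R\ge1$*
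$$
d_j(f_0+g)\le L^{(j)}(f_0+g)+R\|g\|_\infty^2\qquad\text{if }g\in V,\ \|g\|_\infty\le1/4. \tag{7.6}
$$
*Suppose also that $RW^2N^4v\le1$. Put $c=\sqrt{2\log N}-\delta/2$, and define $U^{(j)}(c)$ by (2.3) with the norm $d_j$. Then, for any simultaneous bounds $B_j$ for $d_j(\Delta)$, there are $j$ and parameter values with $\|\Delta\|_\infty\le2$ such that $\mathbb P(B_j>U^{(j)}(c))\ge1-\alpha-\delta$.*

*Proof.* All limits refer to $N\to\infty$ and are uniform in the other quantities. We restrict the parameters to $m_1=w\Delta$ and $m_2=-(1-w)\Delta$, where $w=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. The precision-weighted averages of the two group means then have mean zero and are independent of $\hat\theta$. Hence $\hat\theta$ is sufficient for $\theta$.

Put $\theta_0=1$, and draw $\theta_1,\dots,\theta_N$ independently from $\mathcal N(0,N^2v^2)$. With $\omega=N^2/(1+N^2)$, the posterior residuals
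$$
\zeta_j=\frac{\theta_j-\omega\hat\theta_j}{v\sqrt\omega},\qquad j=1,\dots,N,
$$
are independent, standard normal, and independent of the data. Let $\mathcal G$ be the event that
$$
|\hat\theta_0-1|\le v\log N,\qquad\max_{j\ge1}|\hat\theta_j|\le Nv\log N,\qquad\max_j|\zeta_j|\le\log N.
$$
Its probability tends to one. On $\mathcal G$ we have $\theta_j=\hat\theta_j+v(\zeta_j+o(1))$ for $j\ge1$, and therefore
$$
d_j(\Delta)\ge L^{(j)}(\Delta)=\rho_j\big(1+N\hat\theta_j+Nv(\zeta_j+o(1))\big). \tag{7.7}
$$

On $\mathcal G$, every $g$ with $\|g-\hat\Delta\|_V\le c$ satisfies $\|g-f_0\|_\infty\le3WN^2v\log N=o(1)$. The remainder in (7.6) is then at most $9v\log^2N=o(Nv)$. The maximum of $L^{(j)}$ over these $g$ is $\rho_j(\hat\theta_0+N\hat\theta_j+cv\sqrt{1+N^2})$. Thus
$$
U^{(j)}(c)\le\rho_j\big(1+N\hat\theta_j+Nv(c+o(1))\big). \tag{7.8}
$$

The set $J=\{j:B_j\le U^{(j)}(c)\}$ is independent of $(\zeta_j)$. By (7.7) and (7.8), for large $N$ one of the bounds $B_j$ fails if $\mathcal G$ occurs and $\max_{j\in J}\zeta_j>c+\delta/4$. The maximum of at least $\delta N/2$ independent standard normal variables exceeds $\sqrt{2\log N}-\delta/4$ with probability tending to one. The coverage of the $B_j$ therefore implies
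$$
\mathbb P(|J|\ge\delta N/2)\le\alpha+o(1),\qquad\text{so that}\qquad\frac{\mathbb E|J|}N\le\alpha+\frac\delta2+o(1).
$$
The last ratio is the average of $\mathbb P_\theta(j\in J)$ over $j$ and the prior. The prior probability of $\|\Delta\|_\infty\le2$ tends to one. Hence some $j$ and some such $\theta$ satisfy $\mathbb P_\theta(j\in J)\le\alpha+\delta$. $\Box$

### Proof of Theorem 4.1

Put
$$
D=\frac{\log K}{30},\qquad N=\lceil D\log(Q/2)\rceil,\qquad q_j=2e^{(j-1)/D}\in[2,Q],\quad j=1,\dots,N.
$$
For large $K$ we have $\frac1{50}\log K\log Q\le N\le\log K\log Q-1$. In particular, $\sqrt{2\log N}=c^*+o(1)$ uniformly in $Q$.

Define
$$
P_j(s)=\prod_{i\ne j}\frac{s-q_i}{s+q_i},\qquad H_j(s)=\frac N{q_j+1}\Big(\frac{2q_j}{s+q_j}\Big)^3\frac{P_j(s)}{P_j(q_j)}.
$$
The rational function $H_j$ has its poles at the points $-q_i$ and is $O(|s|^{-3})$ at infinity. By partial fractions,
$$
H_j(s)=\int_0^1x^{s-1}h_j(x)\,dx,\qquad\operatorname{Re}s>-2,
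$$
where $h_j$ is a real linear combination of the functions $x^{q_i}$, $x^{q_j}\log x$ and $x^{q_j}\log^2x$. In particular $h_j(0)=0$. Mellin inversion gives
$$
h_j(x)=\frac1{2\pi}\int_{\mathbb R}H_j(-1+it)\,x^{1-it}\,dt. \tag{7.9}
$$
The right-hand side is continuous in $x>0$ and vanishes for $x>1$. Hence $h_j(1)=0$.

We next bound $H_j$. Since $\int_0^\infty\log\coth(y/2)\,dy=\pi^2/4$,
$$
|P_j(q_j)|=\prod_{i\ne j}\tanh\frac{|i-j|}{2D}\ge e^{-\pi^2D/2}.
$$
On the line $\operatorname{Re}s=-1$,
$$
|P_j(s)|\le\prod_i\frac{q_i+1}{q_i-1}\le\exp\Big(\sum_i\frac4{q_i}\Big)\le e^{2+2D}.
$$
For $s=-1+it$ we also have $|s|\le(q_j^2+t^2)^{1/2}\le2|s+q_j|$. Therefore
$$
|H_j(-1+it)|\le64\,Ne^{2+7D}q_j^2\,(q_j^2+t^2)^{-3/2}.
$$
Inserting this into (7.9) and into its derivative shows that we may take $W=240Ne^{7D}$ and $W'=QW$.

Now $e^{14D}=K^{7/15}$ and $N\le K^{1/10}\log K$. Hence
$$
N^{3/2}W^2=O(K^{49/60}\log^4K),\qquad N^4W^2=O(K^{16/15}\log^6K). \tag{7.10}
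$$
Part (1) follows from the first estimate and (7.5).

For part (2) we apply Lemma 7.1 with $d_j=\|\cdot\|_{q_j}$ and $\rho_j=\|f_0\|_{q_j}\ge1/4$. Since $\|f_0\|_q^q=1/(2(q+1))$, the functional (2.4) at $f_0$ is
$$
L^{(j)}(g)=\rho_j(q_j+1)\int_0^1x^{q_j-1}g(x)\,dx.
$$
It satisfies $L^{(j)}\le d_j$ and $L^{(j)}(f_0)=\rho_j$. For $i\ge1$ we have $L^{(j)}(f_i)=\rho_j(q_j+1)H_i(q_j)=\rho_jN\delta_{ij}$, as the lemma requires.

For $q\ge2$, $f\ne0$ and the functional $L_q$ at $f$, one has
$$
\|f+g\|_q^2\le\|f\|_q^2+2\|f\|_qL_q(g)+(q-1)\|g\|_q^2
$$
[see Dümbgen et al. (2010)]. Together with $\sqrt{\rho^2+y}\le\rho+y/(2\rho)$, this gives (7.6) with $R=2Q$. The assumption on $r$ means that $v\le1/(QK^2)$. By (7.10), $RW^2N^4v\le1$ for large $K$.

Finally, $\sqrt{2\log N}-\delta/2\ge c^*-\delta$ for large $K$, and $U_q(c)$ is increasing in $c$. Lemma 7.1 now gives the assertion. $\Box$

### Proof of Theorem 4.2

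Let $N=\lfloor K^{1/7}\rfloor$, and put
$$
y_j=\frac14+\frac j{4N},\qquad t_j=\frac{1-y_j}2\in\Big[\frac14,\frac38\Big],\qquad\rho_j=\frac{1+y_j}2.
$$
We take $d_j=T_{t_j}$ and $L^{(j)}(g)=(1-y_j)^{-1}\int_{y_j}^1g\,dx$. Then $L^{(j)}\le d_j$ and $L^{(j)}(f_0)=\rho_j$.

Fix a twice continuously differentiable function $\psi$ on $\mathbb R$ with support in $[-1,1]$ and $\psi(0)=1$. Define
$$
h_j(x)=-N\rho_j(1-y_j)\,\frac d{dx}\psi\big(4N(x-y_j)\big).
$$
Then $L^{(j)}(f_i)=\rho_jN\delta_{ij}$ for $i\ge1$. We may take $W=O(N^2)$ and $W'=O(N^3)$, so (7.5) gives $\kappa\le K$ and $M\le K$ for large $K$.

To check (7.6), let $f=f_0+g$ with $\eta=\|g\|_\infty\le1/4$. Since $\eta\le y_j$,
$$
(|f(x)|-y_j)_+\le(f(x)-y_j)\mathbf 1\{x>y_j\}+\eta\,\mathbf 1\{|x-y_j|\le\eta\}.
$$
Consequently
$$
T_{t_j}(f)\le y_j+\frac1{t_j}\int(|f|-y_j)_+\,d\mu\le L^{(j)}(f)+4\eta^2.
$$
Thus (7.6) holds with $R=4$, and $RW^2N^4v=O(N^8K^{-2})\to0$. Since $\sqrt{2\log N}-\delta/2\ge\frac12\sqrt{\log K}$ for large $K$, Lemma 7.1 applies and gives the assertion. $\Box$

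### Proof of Theorem 6.2

By Assumption 6.1(3), $\hat\Delta$ belongs to the space $V$ of the linearized problem. The bound for $\hat c$ therefore follows from (3.3).

For $b$ near $\beta$, the gradient of $b\mapsto\|\Delta(\cdot,b)\|_q$ is
$$
w_q(b)=\|\Delta(\cdot,b)\|_q^{1-q}\int\operatorname{sgn}(\Delta(x,b))\,|\Delta(x,b)|^{q-1}\,\nabla\Delta(x,b)\,d\mu(x).
$$
It is jointly continuous in $b$ and $q\in[Q',Q]$, because $Q'>1$. It does not vanish, by Assumption 6.1(3). Write $w_q=w_q(\beta)$ and
$$
S=\max_{Q'\le q\le Q}\frac{w_q^T\Omega^{1/2}\zeta}{|\Omega^{1/2}w_q|},
$$
where $\zeta$ is standard normal.

The variable $S$ is positively homogeneous in $\zeta$. Polar coordinates show that its distribution function is continuous and strictly increasing on $(0,\infty)$. Its $(1-\alpha)$-quantile $c$ is positive, because $\alpha<1/2$. The unit vectors calculated from $(\hat\beta,\hat\Omega)$ converge in probability, uniformly in $q$, to those appearing in $S$. Hence $\hat c\to c$ in probability.

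A first-order expansion, which is uniform in $q$ by the continuity of $w_q(b)$, gives
$$
\frac{\sqrt n\,\big(U_q(\hat c)-\|\Delta(\cdot,\beta)\|_q\big)}{|\Omega^{1/2}w_q|}=\frac{w_q^T\sqrt n(\hat\beta-\beta)}{|\Omega^{1/2}w_q|}+c+o_{\mathbb P}(1).
$$
The minimum of the left-hand side over $q\in[Q',Q]$ converges in distribution to $c-S$. It is therefore non-negative with probability tending to $\mathbb P(S\le c)=1-\alpha$. $\Box$
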